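# Triangle inequalities for graph diffusion distance with optimized time dilation

Claude

*Autonomous unpublished manuscript*

*Near-metric properties and their limits*

**Abstract.** The graph diffusion distance $D$ of Scott and Mjolsness compares two heat kernels after optimizing over a prolongation matrix, a diffusion time and a time-dilation factor. They proved triangle inequalities for a prescribed dilation, and suggested from experiments that the fully optimized distance satisfies one up to a constant factor. We decide when this is true. For connected graphs with $n_1\le n_2\le n_3$ vertices we prove
$$D(G_1,G_3)\le 1.03\,\big(D(G_1,G_2)+D(G_2,G_3)\big)+\sqrt{n_3-n_1}.$$
The factor $1.03$ can be replaced by $1$ when both distances on the right are below $0.9$, and also on a class containing almost all graphs. On connected graphs of a given size, $D$ is within $3\%$ of a pseudometric. The additive term is necessary: without it no constant factor suffices, even for simple graphs with $n_3-n_1=1$. A compressed form of the distance, equal to $D$ for graphs of equal size, needs no additive term. For the linear version of the distance, the best constant on connected simple graphs with $n$ vertices has order $\sqrt n$.

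## 1 Introduction

Many uses of a graph distance, from clustering to the construction of graph limits, depend on the triangle inequality. Scott and Mjolsness [1] compare two graphs through their heat kernels, and let the two diffusions run at different speeds. The relative speed is set by a parameter $\alpha$. Their triangle inequalities hold when $\alpha$ is prescribed, but the distance they set out to compute minimizes over $\alpha$ separately at every diffusion time.

In this work we extend the triangle inequality to that fully optimized distance. The difficulty is that the optimal comparisons of $G_1$ with $G_2$ and of $G_2$ with $G_3$ observe $G_2$ at different times, so they cannot be composed. We show that the objective is almost unimodal in $\alpha$. This lets us choose nearly optimal dilations continuously, and a fixed-point argument then synchronizes them. The main positive result is Theorem 2, with Corollaries 1 and 2. Theorems 3 and 4 show where such inequalities fail.

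### 1.1 Prior Work

**1.1.1 Prescribed dilation.** Hammond, Gur and Johnson [4] introduced diffusion distance for graphs on a common vertex set. Scott and Mjolsness [1, Theorems 1 and 2, Corollary 1] prove the triangle inequality for their generalization when $\alpha=1$, and for a rescaled linear version when $\alpha$ is a power of the size ratio. The proofs compose prolongations, with $n_1\le n_2\le n_3$. They also treat a regularized distance, whose penalty terms make $\alpha=1$ optimal.

**1.1.2 Optimized dilation.** For this case [1] reports experiments and suggests a relaxed triangle inequality with constant about $2.1$. Its histograms give about $1.8$ for the linear version and about $5$ for the exponential version. The journal version [2] and the thesis [3] develop the theory further, including the reduction of the optimization over prolongations to eigenvalue matching. We know of no earlier proof or disproof of a relaxed triangle inequality with $\alpha$ optimized.

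**1.1.3 Related techniques.** Lim, Sepulchre and Ye [5] compare matrices of different sizes through compressions and interlacing, and our compressed distance follows that idea. The pairwise ratio argument in Theorem 1 is the standard way to preserve a single sign change under summation; see Quah and Strulovici [6]. Following a path through the set of good time pairs is modelled on the free-space diagram for Fréchet distance [7]. The continuous selection in Lemma 6 is Browder's partition-of-unity argument [8].

### 1.2 Background

A symmetric nonnegative function $d$ with $d(x,x)=0$ satisfies the *$\rho$-relaxed triangle inequality* if $d(x,z)\le\rho\,(d(x,y)+d(y,z))$. It is a *pseudometric* if this holds with $\rho=1$.

We use Birkhoff's theorem, Brouwer's fixed-point theorem, and the following two facts. Eigenvalues of real symmetric matrices are listed here in nonincreasing order.

- **Hoffman–Wielandt [9].** If $X$ and $W$ have eigenvalues $x_i$ and $w_i$, then $\|X-W\|_F^2\ge\sum_i(x_i-w_i)^2$.
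- **Cauchy interlacing and its converse [10].** Let $Y$ have eigenvalues $y_1,\dots,y_{n+k}$. A nonincreasing list $w_1,\dots,w_n$ is the spectrum of $P^TYP$ for some real $P$ with $P^TP=I_n$ if and only if $y_{i+k}\le w_i\le y_i$ for all $i$.

### 1.3 Definitions

- **Graphs.** Unless stated otherwise, graphs are finite, undirected and connected, with at least two vertices. Positive edge weights are allowed.
- **Laplacian.** As in [1], $L(G)$ is the adjacency matrix minus the degree matrix. The *spectrum* of $G$ is the list $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ of eigenvalues of $-L(G)$.
- **Eigenratio.** This is $\chi(G)=\lambda_n/\lambda_2$.
- **Isometry.** This is a real matrix $P$ with $P^TP=I$. Orthogonality is our only constraint on prolongations.
- **Positive part.** We write $z_+=\max(z,0)$.

## 2 Graph Diffusion Distance Definitions

### 2.1 Diffusion Distance

Let $G_1,G_2$ have sizes $n_1\le n_2$, Laplacians $L_1,L_2$ and spectra $\lambda,\mu$. Put $k=n_2-n_1$. For $s,u>0$ define
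$$F(s,u)=\min_{P^TP=I}\big\|Pe^{sL_1}-e^{uL_2}P\big\|_F .$$
For a nonempty interval $J\subseteq(0,\infty)$, let
$$D(G_1,G_2\mid J)=\sup_{t>0}\ \inf_{\alpha\in J}F(t/\alpha,\ \alpha t).$$
The distance $D(G_1,G_2)$ of [1] is the case $J=(0,\infty)$. Its linear version is
$$\tilde D(G_1,G_2)=\inf_{\alpha>0}\ \min_{P^TP=I}\big\|\alpha^{-1}PL_1-\alpha L_2P\big\|_F .$$

### 2.2 Compressed Diffusion Distance

Define $D^\circ$ in the same way as $D$, with $F$ replaced by
$$F^\circ(s,u)=\min_{P^TP=I}\big\|e^{sL_1}-P^Te^{uL_2}P\big\|_F .$$
Here a signal is prolonged to $G_2$, diffused, and restricted to $G_1$ before it is compared. When $n_1=n_2$, the matrix $P$ is square and $D^\circ=D$.

### 2.3 Variants of the Distance Measure

The table summarizes our results. In every row $\alpha$ is optimized.

| Distance | Graphs | Triangle inequality | Reference |
|---|---|---|---|
| $D$ | equal size | factor $1.03$ | Corollary 1 |
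| $D$ | equal size, $\chi\le50$ | exact | Corollary 2 |
| $\min(D,0.9)$ | equal size | exact | Corollary 2 |
| $D^\circ$ | $n_1\le n_2\le n_3$ | factor $1.03$ | Theorem 2 |
| $D$ | $n_1\le n_2\le n_3$ | factor $1.03$, plus $\sqrt{n_3-n_1}$ | Corollary 1 |
| $D$ | simple, $n_1+1=n_2=n_3$ | no constant factor | Theorem 3 |
| $\tilde D$ | simple, equal size $n$ | best factor $\Theta(\sqrt n)$ | Theorem 4 |

## 3 Theoretical Properties of $D(G_1,G_2)$

### 3.1 Properties when both times are fixed

The first lemma is classical in substance; for part (a) compare [3, 9].

**Lemma 1.** *Let $X,Y$ be real symmetric, with eigenvalues $x_1\ge\dots\ge x_{n_1}$ and $y_1\ge\dots\ge y_{n_1+k}$. Minimizing over isometries $P$ gives:*

*(a) $\min_P\|PX-YP\|_F^2=\min_\pi\sum_i(x_i-y_{\pi(i)})^2$, where $\pi$ ranges over all injections, or equivalently over increasing injections;*

*(b) $\min_P\|X-P^TYP\|_F^2=\sum_i\big[(x_i-y_i)_+^2+(y_{i+k}-x_i)_+^2\big]$.*

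*Proof.* (a) In eigenbases of $X$ and $Y$ the objective is $\sum_{i,j}p_{ji}^2(x_i-y_j)^2$. The matrix $(p_{ji}^2)$ has column sums $1$ and row sums at most $1$. Any such nonnegative matrix extends to a doubly stochastic one, so it is a convex combination of matrices of injections. These matrices are themselves isometries. Finally, uncrossing two pairs of an injection does not increase its cost.

(b) The $i$th summand is the squared distance from $x_i$ to $[y_{i+k},y_i]$. Interlacing and Hoffman–Wielandt give the lower bound. Conversely, let $w_i$ be the median of $x_i,y_{i+k},y_i$. This list is nonincreasing and interlaces the spectrum of $Y$, so it is the spectrum of some $P^TYP$. Multiplying $P$ on the right by an orthogonal matrix aligns the eigenvectors with those of $X$ and gives equality. ∎

**Lemma 2.** *We have $F^\circ\le F\le F^\circ+\sqrt k$. Hence $D^\circ\le D\le D^\circ+\sqrt k$ for every $J$.*

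*Proof.* Apply Lemma 1 with $x_i=e^{-s\lambda_i}$ and $y_i=e^{-u\mu_i}$. An increasing injection has $y_{\pi(i)}\in[y_{i+k},y_i]$, which gives the first inequality. For the second take $\pi(i)=i$ and use
$$|x_i-y_i|\le\operatorname{dist}(x_i,[y_{i+k},y_i])+(y_i-y_{i+k}).$$
Since all $y_i$ lie in $[0,1]$, we have $\sum_i(y_i-y_{i+k})^2\le\sum_i(y_i-y_{i+k})\le k$. ∎

### 3.2 Properties when $t$ is fixed and $\alpha$ varies

For $a,b>0$ put
$$\ell=e^{-b}-e^{-a},\qquad c(a,b)=\ell_+^2,\qquad A=ae^{-a},\qquad B=be^{-b}.$$
Since $\lambda_1=\mu_1=0$, the term $i=1$ in Lemma 1(b) vanishes, and
$$F^\circ(s,u)^2=\sum_{i=2}^{n_1}c(u\mu_i,s\lambda_i)+\sum_{j=2}^{n_1}c(s\lambda_j,u\mu_{j+k}).\tag{1}$$

As $\alpha$ varies, each argument $(a,b)$ in (1) moves on a hyperbola $ab=\text{const}$. We orient these hyperbolas by increasing $a$ and parametrize them by $\theta=\log a$. The derivative in $\theta$ is $\partial=a\,\partial_a-b\,\partial_b$, and
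$$\partial\ell=A+B,\qquad\partial\log A=1-a,\qquad\partial\log B=b-1.\tag{2}$$
Thus $\partial c=2\ell_+(A+B)$. This is continuous, and it is positive exactly when $a>b$.

Call a point $(a,b)$ *exceptional* if $a>b$ and
$$be^{a-b}+b^2\le a(a-3).\tag{3}$$

**Lemma 3.** *In the region $a>b$, the function $\partial c/A^2$ has positive derivative along the hyperbolas. So does $\partial c/B^2$, at every point that is not exceptional.*

*Proof.* Let $Q=\partial^2c/\partial c$. By (2), we must show $Q>2-2a$ everywhere, and $Q>2b-2$ at non-exceptional points. Write
$$\delta=a-b,\qquad S=a+b,\qquad E=e^\delta-1,\qquad Z=a+be^\delta=S+bE.$$
Multiplying $A$, $B$ and $\ell$ by $e^a$ gives
$$Q=\frac{A+B}{\ell}+\frac{(1-a)A+(b-1)B}{A+B}=\frac ZE+\frac{(1-a)a+(b-1)be^\delta}{Z}.$$

For the first inequality, use $\coth(\delta/2)\ge2/\delta$, which is equivalent to $(2-\delta)e^\delta\le2+\delta$. It yields
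$$\frac ZE=\Big(\frac\delta2+b\Big)\coth\frac\delta2-\frac\delta2\ \ge\ 1-\frac\delta2+\frac{2b}\delta .$$
Therefore
$$Q-(2-2a)=\frac ZE-1+a-\frac{(2-S)be^\delta}{Z}\ \ge\ a-\frac\delta2+\frac{2b}\delta-\frac{(2-S)be^\delta}{Z}.$$
This is positive if $S\ge2$. If $S<2$, then $S\ge\delta$ and $Z\ge\delta$ give
$$\frac{(2-S)be^\delta}{Z}\le\frac{b(2-\delta)e^\delta}{\delta}\le\frac{2b}\delta+b .$$
Hence $Q-(2-2a)\ge a-\delta/2-b=\delta/2>0$.

For the second inequality, we have $Q-(2b-2)=1+S/E-(S-2)a/Z$. Since $Z/E>b$,
$$Z\,\big(Q-(2b-2)\big)>Z+Sb-(S-2)a=be^\delta+b^2-a(a-3).$$
The right side is positive unless (3) holds. ∎

**Lemma 4.** *Every exceptional point satisfies*
$$a>3,\qquad b<0.083,\qquad b<1.09\,(a-3)A,\qquad a>50\,b,\qquad\ell>0.9 .$$

*Proof.* Clearly $a>3$. With $\delta=a-b$,
$$be^\delta+b^2-a(a-3)=b\,(e^\delta+3-2\delta)+3\delta-\delta^2 .$$
For $b\ge1$ this is at least $e^\delta+3+\delta-\delta^2>0$, because $e^\delta\ge\max(2\delta,\delta^2)$. So $b<1$.

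The one-variable maxima used below are listed in the Appendix. Multiplying (3) by $e^{-a}$ gives $B<(a-3)A<0.076$. The function $be^{-b}$ increases on $(0,1)$ and exceeds $0.076$ at $b=0.083$. Thus $b<0.083$ and $e^b<1.09$, so
$$b=Be^b<1.09\,(a-3)A\le1.09\,e^{-4}a<a/50 .$$
Finally, $1-\ell\le b+e^{-a}<\big(1.09\,a(a-3)+1\big)e^{-a}<0.1$. ∎

We now enlarge $c$ slightly so that both monotonicity properties hold everywhere.

**Lemma 5.** *There is a function $c^*(a,b)$, continuously differentiable along each hyperbola and zero for $a\le b$, with the following properties.*

*(i) For $a>b$ we have $\partial c^*>0$, and both $\partial c^*/A^2$ and $\partial c^*/B^2$ are nondecreasing along the hyperbolas.*

*(ii) $c\le c^*\le1.03^2\,c$.*

*(iii) $c^*=c$ wherever $c\le0.81$.*

*Proof.* Fix a hyperbola. Define
$$M(\theta)=\max_{\theta_1\le\theta}\frac{\partial c(\theta_1)}{B(\theta_1)^2},\qquad c^*(\theta)=\int_{-\infty}^\theta MB^2 .$$
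The function $M$ is continuous and nondecreasing, and it vanishes exactly when $a\le b$. Also $\partial c^*\ge\partial c$, so $c^*\ge c$.

If the hyperbola has no exceptional point, Lemma 3 gives $c^*=c$ and we are done. Otherwise let $\theta_0$ be its first exceptional point, and mark values there with a subscript $0$. Lemma 3 gives $c^*=c$ for $\theta\le\theta_0$. For $\theta\ge\theta_0$ we have $\ell\ge\ell_0>0.9$. This proves (iii).

For (i), we have $\partial c^*/B^2=M$. The ratio $\partial c^*/A^2$ increases up to $\theta_0$ by Lemma 3. Beyond $\theta_0$ it equals $MB^2/A^2$, and $\partial\log(B^2/A^2)=2(a+b-2)>0$.

It remains to prove the upper bound in (ii). On $[\theta_0,\infty)$ we have $a>3$ and $b<1$. There $\ell$ increases, $B$ decreases, and $A/B^2$ decreases, since $\partial\log(A/B^2)=3-a-2b$. For $\theta_0\le\theta_1\le\theta$ it follows that
$$\frac{\partial c(\theta_1)}{B(\theta_1)^2}=2\ell(\theta_1)\Big(\frac1{B(\theta_1)}+\frac{A(\theta_1)}{B(\theta_1)^2}\Big)\le2\ell(\theta)\Big(\frac1{B(\theta)}+\frac{A_0}{B_0^2}\Big).$$
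Points before $\theta_0$ give smaller values than $\theta_0$ does, so the right side bounds $M(\theta)$. Hence
$$\partial c^*-\partial c\le2\ell\,\big(A_0B^2/B_0^2-A\big),$$
and the bracket is nonnegative. Integrating, and using again that $\ell$ increases, we get $c^*-c\le2\ell I$, where
$$I=\int_{\theta_0}^\infty\Big(\frac{A_0B^2}{B_0^2}-A\Big)d\theta=A_0\,\frac{e^{2b_0}-1-2b_0}{4b_0^2}-e^{-a_0}.$$
Here we used $d\theta=da/a=-db/b$.

Since $b_0<0.083$, the last fraction is $\frac12+\frac{b_0}3+\frac{b_0^2}6+\dots\le\frac12+0.35\,b_0$. By Lemma 4 and the Appendix,
$$I\le\Big(\frac{a_0}2-1\Big)e^{-a_0}+0.35\cdot1.09\,(a_0-3)A_0^2<0.0249+0.0023=0.0272 .$$
Thus $c^*/c\le1+2I/\ell<1+0.0544/0.9<1.0609=1.03^2$. ∎

**Theorem 1 (Near-unimodality in $\alpha$).** *Fix $t>0$ and let $f(\alpha)=F^\circ(t/\alpha,\alpha t)$. For $\alpha_1\le\alpha\le\alpha_2$,*
$$f(\alpha)\le1.03\,\max\big(f(\alpha_1),f(\alpha_2)\big).$$
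*The factor $1.03$ can be replaced by $1$ if the maximum on the right is at most $0.9$, or if $\chi(G_1),\chi(G_2)\le50$.*

*Proof.* Put $\sigma=\log\alpha$, $s=te^{-\sigma}$ and $u=te^\sigma$. Let $g(\sigma)$ be the sum (1), and let $g^*(\sigma)$ be the same sum with $c^*$ in place of $c$. Write
$$(a_i,b_i)=(u\mu_i,s\lambda_i),\qquad(\bar a_j,\bar b_j)=(s\lambda_j,u\mu_{j+k}),$$
with corresponding values $A_i,B_i,\bar A_j,\bar B_j$. As $\sigma$ increases, the first point moves forward on its hyperbola and the second moves backward. Therefore
$$(g^*)'=\sum_ip_i-\sum_jq_j,\qquad p_i=\partial c^*(a_i,b_i),\qquad q_j=\partial c^*(\bar a_j,\bar b_j).$$
Each $p_i$ is positive on a right half-line and zero elsewhere. Each $q_j$ is positive on a left half-line and zero elsewhere.

We claim that for all $i,j$ and all $\sigma<\sigma'$,
$$p_i(\sigma)\,q_j(\sigma')\le p_i(\sigma')\,q_j(\sigma).\tag{4}$$
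We may assume the left side is positive. Then both functions are positive on $[\sigma,\sigma']$, and we must show that $p_i/q_j$ is nondecreasing there.

- If $i\ge j$, then $b_i\ge\bar a_j$. Write
$$\frac{p_i}{q_j}=\frac{p_i}{B_i^2}\cdot\frac{\bar A_j^2}{q_j}\cdot\frac{B_i^2}{\bar A_j^2}.$$
The first two factors are nondecreasing in $\sigma$ by Lemma 5(i). By (2), the third has logarithmic derivative $2(b_i-\bar a_j)\ge0$.
- If $i<j$, then $a_i\le\bar b_j$. Write
$$\frac{p_i}{q_j}=\frac{p_i}{A_i^2}\cdot\frac{\bar B_j^2}{q_j}\cdot\frac{A_i^2}{\bar B_j^2}.$$
Again the first two factors are nondecreasing. The third has logarithmic derivative $2(\bar b_j-a_i)\ge0$.

This proves (4). Summing it, with $U=\sum p_i$ and $V=\sum q_j$, gives $U(\sigma)V(\sigma')\le U(\sigma')V(\sigma)$. If $U(\sigma)>V(\sigma)$, then $U(\sigma')>0$, and hence $V(\sigma')<U(\sigma')$. So once $(g^*)'$ is positive it stays positive, and $g^*$ attains its maximum over any compact interval at an endpoint.

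With $\sigma_i=\log\alpha_i$, Lemma 5(ii) now gives
$$g(\sigma)\le g^*(\sigma)\le\max\big(g^*(\sigma_1),g^*(\sigma_2)\big)\le1.03^2\max\big(g(\sigma_1),g(\sigma_2)\big).$$
If $g(\sigma_1),g(\sigma_2)\le0.81$, then every summand at these two points is at most $0.81$. By Lemma 5(iii), $g^*=g$ there, and the factor disappears.

Finally, suppose both eigenratios are at most $50$. Repeat the argument with $c$ in place of $c^*$. Monotonicity of $\partial c/A^2$ always holds. Monotonicity of $\partial c/B^2$ is needed only for $(a_i,b_i)$ when $i\ge j$, and for $(\bar a_j,\bar b_j)$ when $i<j$. On $[\sigma,\sigma']$ these two cases give, respectively,
$$\frac{a_i}{b_i}\le\frac{a_i}{\bar a_j}<\frac{a_i}{\bar b_j}=\frac{\mu_i}{\mu_{j+k}}\le50,\qquad\frac{\bar a_j}{\bar b_j}\le\frac{\bar a_j}{a_i}<\frac{\bar a_j}{b_i}=\frac{\lambda_j}{\lambda_i}\le50 .$$
By Lemma 4 these points are not exceptional, so Lemma 3 applies. Thus $g$ itself attains its maximum at an endpoint. ∎

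### 3.3 Properties when $t$ and $\alpha$ are optimized

Given $G_1,G_2$ and $J$, set $\kappa=1$ if at least one of the following holds:

- $J$ is a single point;
- $D^\circ(G_1,G_2\mid J)<0.9$;
- $\chi(G_1),\chi(G_2)\le50$.

Otherwise set $\kappa=1.03$.

**Lemma 6.** *For every $\eta>0$ there is a bounded continuous function $\sigma:\mathbb R\to\log J$ such that, for all $T\in\mathbb R$,*
$$F^\circ\big(e^{T-\sigma(T)},e^{T+\sigma(T)}\big)\le\kappa\,D^\circ(G_1,G_2\mid J)+\eta .$$

*Proof.* Write $\Phi(T,\sigma)=F^\circ(e^{T-\sigma},e^{T+\sigma})$ and $d=D^\circ(G_1,G_2\mid J)$. Choose $r>d$ with $\kappa r\le\kappa d+\eta$, and with $r\le0.9$ if $d<0.9$.

Fix $\sigma_*\in\log J$. The eigenvalues of both heat kernels tend to $(1,\dots,1)$ as time tends to $0$. By connectedness they tend to $(1,0,\dots,0)$ as time tends to $\infty$. So by Lemma 1(b), $\Phi(T,\sigma_*)<r$ for all $T$ outside some compact interval.

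For each $T$ in that interval, some $\sigma\in\log J$ has $\Phi(T,\sigma)<r$. By continuity the same $\sigma$ works on a neighbourhood of $T$. We obtain a finite open cover $(O_\nu)$ of $\mathbb R$ and numbers $\sigma_\nu\in\log J$ with $\Phi(\cdot,\sigma_\nu)<r$ on $O_\nu$.

Take a partition of unity $(\psi_\nu)$ subordinate to this cover, and put $\sigma(T)=\sum_\nu\psi_\nu(T)\sigma_\nu$. For each $T$, this value lies between two points at which $\Phi(T,\cdot)<r$. Theorem 1 gives $\Phi(T,\sigma(T))<\kappa r$. When $J$ is a single point, this is immediate with $\kappa=1$. ∎

**Theorem 2 (Triangle inequality with optimized dilation).** *Let $G_0,\dots,G_m$ be connected graphs of nondecreasing size. Let $J_1,\dots,J_m\subseteq(0,\infty)$ be nonempty intervals, and let $J=J_1\cdots J_m$ be their product set. Let $\kappa_j\in\{1,1.03\}$ be the constant above for $G_{j-1},G_j,J_j$. Then*
$$D^\circ(G_0,G_m\mid J)\le\sum_{j=1}^m\kappa_j\,D^\circ(G_{j-1},G_j\mid J_j).$$

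*Proof.* Fix $t>0$ and $\eta>0$. Let $\sigma_j$ be the function from Lemma 6 for the $j$th pair. Consider the following equations in $(T_1,\dots,T_m)\in\mathbb R^m$:
$$T_{j+1}-T_j=\sigma_j(T_j)+\sigma_{j+1}(T_{j+1})\qquad(1\le j<m),$$
$$T_1+T_m=2\log t+\sigma_1(T_1)-\sigma_m(T_m).$$
The left sides form an invertible linear map, and the right sides form a bounded continuous map. By Brouwer's theorem the system has a solution.

Put $\alpha_j=e^{\sigma_j(T_j)}\in J_j$, $s_j=e^{T_j}/\alpha_j$ and $u_j=\alpha_je^{T_j}$. The equations say that $u_j=s_{j+1}$ and $s_1u_m=t^2$. Also $u_m/s_1=\prod_j(u_j/s_j)=\alpha^2$, where $\alpha=\prod_j\alpha_j\in J$. Hence $s_1=t/\alpha$ and $u_m=\alpha t$.

Let $K_0=e^{s_1L(G_0)}$ and $K_j=e^{u_jL(G_j)}$. Because $u_{j-1}=s_j$, Lemma 6 provides isometries $P_j$ with
$$\|K_{j-1}-P_j^TK_jP_j\|_F\le\kappa_jD^\circ(G_{j-1},G_j\mid J_j)+\eta .$$
Put $W_0=I$ and $W_j=P_j\cdots P_1$. These are isometries, and
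$$K_0-W_m^TK_mW_m=\sum_{j=1}^mW_{j-1}^T\big(K_{j-1}-P_j^TK_jP_j\big)W_{j-1}.$$
Compression by an isometry does not increase the Frobenius norm. So the value $F^\circ(t/\alpha,\alpha t)$ for the pair $G_0,G_m$ is at most the claimed sum plus $m\eta$. Take the supremum over $t$ and let $\eta\to0$. ∎

For graphs of equal size, the choice $J_j=\{1\}$ recovers [1, Corollary 1]. The choice $J_j=(0,\infty)$, together with Lemma 2, gives the following.

**Corollary 1.** *For connected graphs with $n_1\le n_2\le n_3$ vertices,*
$$D(G_1,G_3)\le1.03\,\big(D(G_1,G_2)+D(G_2,G_3)\big)+\sqrt{n_3-n_1}.$$
*The factor $1.03$ can be replaced by $1$ if both distances on the right are below $0.9$, or if all three eigenratios are at most $50$.* ∎

**Corollary 2.** *On connected graphs with $n$ vertices:*

*(a) there is a pseudometric $\Delta$ with $\Delta\le D\le1.03\,\Delta$;*

*(b) $\min(D,0.9)$ is a pseudometric;*

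*(c) $D$ is a pseudometric on the graphs with $\chi\le50$;*

*(d) $D(G,H)=0$ if and only if the spectra of $G$ and $H$ are proportional.*

*Proof.* For equal sizes $D=D^\circ$, and $D$ is symmetric. Let $\Delta(G,H)$ be the infimum of $\sum_jD(G_{j-1},G_j)$ over all chains of connected $n$-vertex graphs from $G$ to $H$. Theorem 2 gives (a). Parts (b) and (c) follow from Corollary 1.

For (d), proportional spectra give distance zero by Lemma 1. Conversely, $F(1/\alpha,\alpha)\to\sqrt{n-1}$ as $\alpha\to0$ or $\alpha\to\infty$. If $D=0$, the infimum at $t=1$ is therefore attained, and $\lambda=\alpha^2\mu$ at the minimizer. ∎

The class in (c) contains almost all simple graphs. Indeed, $\lambda_n\le n$ always, and a uniformly random graph has $\lambda_2=(\tfrac12+o(1))n$ with probability tending to one [12]. The class also contains every connected Ramanujan graph of degree $d\ge3$, since then $\chi\le2d/(d-2\sqrt{d-1})<35$.

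Connectedness cannot simply be dropped. The edgeless graph has distance zero from every graph of the same size, as one sees by sending the other graph's diffusion time to zero.

### 3.4 Theory Summary

Optimizing the dilation costs at most $3\%$ in the triangle inequality for $D^\circ$, however many graphs are chained together. The same holds for $D$ on graphs of equal size. The next section shows that the additive term for unequal sizes is necessary.

## 4 Triangle Inequality Violation

### 4.1 Exponential Distance

For $1\le d_1\le d_2<N$, let $H(N;d_1,d_2)$ consist of a clique $v_1,\dots,v_N$ and two nonadjacent vertices $w_1,w_2$, with $w_j$ joined to $v_1,\dots,v_{d_j}$. This is a connected threshold graph.

By a theorem of Merris [13], the spectrum of a threshold graph consists of the numbers $\#\{v:\deg v\ge r\}$ for $r=1,\dots,n$. So the spectrum of $H(N;d_1,d_2)$ consists of $0,d_1,d_2$ and $N-1$ numbers in $[N,N+2]$.

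**Theorem 3.** *Let $R\ge8$ be an integer and $N=R^2$. Put*
$$G_1=H(N-1;1,R),\qquad G_2=H(N;1,1),\qquad G_3=H(N;R,R).$$
*These are connected simple graphs with $n_1+1=n_2=n_3=n$, where $n=R^2+2$. As $R\to\infty$,*
$$D(G_1,G_2)+D(G_2,G_3)=O\Big(\frac{\log R}R\Big),\qquad D(G_1,G_3)\ge\frac1{\sqrt{40R}}-\frac4R .$$
*The triangle inequality therefore fails by a factor $\Omega(n^{1/4}/\log n)$.*

*Proof.* By Lemma 1(a), the distances depend only on the spectra. For $\lambda\in[N-1,N+2]$ and every $s>0$,
$$|e^{-s\lambda}-e^{-sN}|\le|\log(\lambda/N)|\le2/N .$$
Replacing all large eigenvalues by $N$ thus moves each vector of heat-kernel eigenvalues by at most $2/R$ in Euclidean norm. It changes each distance by at most $4/R$. We may therefore work with
$$\Lambda_1=(0,1,R,N^{[N-2]}),\qquad\Lambda_2=(0,1,1,N^{[N-1]}),\qquad\Lambda_3=(0,R,R,N^{[N-1]}),$$
where brackets denote multiplicity.

Put $\tau=(\log N)/N$ and $\varepsilon=R\tau$. We use two elementary bounds.

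- We have $e^{-s\lambda}\in[1-\varepsilon,1]$ if $\lambda\le R$ and $s\le\tau$, and also if $\lambda=1$ and $s\le\varepsilon$.
- We have $e^{-s\lambda}\in[0,1/N]$ if $\lambda=N$ and $s\ge\tau$, and also if $\lambda=R$ and $s\ge\varepsilon$.

To bound a distance from above, it suffices to give good pairs of times whose products cover $(0,\infty)$.

*The pair $\Lambda_2,\Lambda_3$.* Match the eigenvalues in order. Use the time pairs
$$(u,u)\ \ (0<u\le\tau),\qquad(u,\tau)\ \ (\tau\le u\le\varepsilon),\qquad(Rv,v)\ \ (v\ge\tau).$$
Their products cover $(0,\infty)$. Each of the two small nonzero eigenvalues contributes at most $\varepsilon^2$ to $F^2$, and each large one at most $N^{-2}$. So $D^2\le2\varepsilon^2+1/N$.

*The pair $\Lambda_1,\Lambda_2$.* Always match $0$ with $0$, $1$ with $1$, and each $N$ of $\Lambda_1$ with an $N$ of $\Lambda_2$. At the time pairs
$$(s,s)\ \ (0<s\le\tau),\qquad(\tau,u)\ \ (\tau\le u\le\varepsilon),$$
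match $R$ with the remaining $1$. These products cover $(0,\tau\varepsilon]$. At the time pairs
$$(\varepsilon,u)\ \ (\tau\le u\le\varepsilon),\qquad(s,s)\ \ (s\ge\varepsilon),$$
match $R$ with the remaining $N$. These products cover $[\tau\varepsilon,\infty)$. Again $D^2\le2\varepsilon^2+1/N$.

*The pair $\Lambda_1,\Lambda_3$.* Take $t^2=R^{-3}$. Every admissible time pair has the form $(\xi/R,\ 1/(\xi N))$ with $\xi>0$. The heat-kernel eigenvalues include
$$x_2=e^{-\xi/R},\qquad x_3=e^{-\xi},\qquad x_4=e^{-R\xi},$$
$$z_2=z_3=e^{-1/(\xi R)},\qquad z_4=z_5=e^{-1/\xi}.$$
An optimal increasing injection has $\pi(i)\in\{i,i+1\}$. Let $\eta$ be the value of $F$. We show that $\eta\ge(40R)^{-1/2}$, and for this we may assume $\eta<1/10$.

If $\xi\ge\frac12$, then $z_{\pi(4)}-x_4\ge e^{-2}-e^{-4}>1/10$. So $\xi<\frac12$. Then $x_3-z_4>e^{-1/2}-e^{-2}>1/10$, which forces $\pi(3)=3$. Both $x_2$ and $x_3$ are therefore within $\eta$ of $z_2$, and
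$$2\eta\ge x_2-x_3\ge e^{-1/2}(1-1/R)\,\xi\ge\xi/2 .$$
Hence $\xi\le4\eta$, and $z_2\ge x_3-\eta\ge1-5\eta>\frac12$. This gives $1/(\xi R)=-\log z_2\le10\eta$. Multiplying the two bounds yields $1/R\le40\eta^2$. ∎

*Remark.* For weighted graphs, the order $\sqrt{n_3-n_1}$ in Corollary 1 is optimal, whatever the multiplicative constant. Given $\rho$, fix $R$ so that the graphs of Theorem 3 satisfy
$$\gamma:=D(G_1,G_3)-\rho\,\big(D(G_1,G_2)+D(G_2,G_3)\big)>0 .$$
Repeat every nonzero eigenvalue $k$ times. Any list consisting of one zero and positive numbers is the spectrum of a weighted complete graph [11].

In Lemma 1(a) we may always match the two zero eigenvalues. The optimal cost of matching the rest is multiplied by $k$: one inequality comes from repeating a matching, and the other from averaging over copies and applying Birkhoff's theorem. So all distances are multiplied by $\sqrt k$. The new graphs have $n_3-n_1=k$ and excess $\gamma\sqrt k$.

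### 4.2 Linear Distance

**Theorem 4.** *The least $\rho$ for which $\tilde D$ satisfies the $\rho$-relaxed triangle inequality on connected simple graphs with $n$ vertices is $\Theta(\sqrt n)$.*

*Proof.* Write $|\lambda|$ for the Euclidean norm and $\hat\lambda=\lambda/|\lambda|$. By Lemma 1(a),
$$\tilde D(G_1,G_2)^2=\min_\alpha|\lambda/\alpha-\alpha\mu|^2=|\lambda|\,|\mu|\,|\hat\lambda-\hat\mu|^2 .$$
If $G_3$ has spectrum $\nu$, the triangle inequality for unit vectors gives
$$\tilde D(G_1,G_3)\le\sqrt{|\nu|/|\mu|}\ \tilde D(G_1,G_2)+\sqrt{|\lambda|/|\mu|}\ \tilde D(G_2,G_3).$$
The squared norm of a spectrum is $\sum_v(\deg(v)^2+\deg(v))$, which lies in $[n,n^3]$. So $\rho\le\sqrt n$.

For the lower bound, let $G_1=K_n$ and let $G_2$ be the cycle. Let $G_3$ be $K_n$ with all edges inside a set of $\lfloor n/2\rfloor$ vertices deleted. The nonzero eigenvalues of $G_1$ all equal $n$. Those of $G_3$ are $\lceil n/2\rceil$, with multiplicity $\lfloor n/2\rfloor-1$, and $n$, with multiplicity $\lceil n/2\rceil$.

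Thus $|\lambda|$ and $|\nu|$ are $\Theta(n^{3/2})$, and $\langle\hat\lambda,\hat\nu\rangle\to3/\sqrt{10}<1$. Hence $\tilde D(G_1,G_3)=\Theta(n^{3/2})$. Since $|\mu|=\sqrt{6n}$, the other two distances are $O(n)$. ∎

## 5 Applications and Future Work

### 5.1 Graph Limits

Scott and Mjolsness propose to define graph limits through Cauchy sequences. Theorem 2 gives a criterion that involves only consecutive graphs. If the sizes are nondecreasing and $\sum_lD(G_l,G_{l+1})<\infty$, then for all large $p$ and all $q>p$,
$$D^\circ(G_p,G_q)\le\sum_{l\ge p}D(G_l,G_{l+1}).$$
Such a sequence is therefore Cauchy for $D^\circ$.

### 5.2 The Best Constant

We have not determined whether $D$ satisfies the exact triangle inequality on all connected graphs of a given size. Our results place the best constant in $[1,1.03]$.

The question cannot be settled by improving the constant in Theorem 1 to $1$. Take weighted graphs with spectra $(0,(N^{-1/2})^{[N+1]})$ and $(0,(N^{-2})^{[N]},1)$, and let $t=1$. As $N\to\infty$,
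$$f(\alpha)^2\to\alpha^{-2}+(1-e^{-\alpha})^2 .$$
At $\alpha=2,4,20$ this limit is about $0.9976$, $1.0262$ and $1.0025$. So the best constant in Theorem 1 exceeds $1.01$.

## 6 Conclusion

On connected graphs of equal size, the fully optimized diffusion distance satisfies the relaxed triangle inequality suggested in [1], with constant $1.03$. It satisfies the exact inequality at small distances and on almost all graphs. A size difference of one vertex rules out every constant, and no constant works for the linear version even at equal sizes. For graphs ordered by size, the inequality is restored by adding $\sqrt{n_3-n_1}$ or by using the compressed distance.

## Appendix: Numerical Constants

Lemmas 4 and 5 use the following maxima over $a\ge3$. In each case the derivative has the sign of a polynomial of degree at most two, which locates the maximum.

| Function | Maximizer | Maximum |
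|---|---|---|
| $a(a-3)e^{-a}$ | $(5+\sqrt{13})/2$ | $<0.076$ |
| $(a-3)e^{-a}$ | $4$ | $e^{-4}<0.01832$ |
| $(1.09\,a(a-3)+1)e^{-a}$ | larger root of $a^2-5a+3+1/1.09$, about $4.027$ | $<0.099$ |
| $(a/2-1)e^{-a}$ | $3$ | $<0.0249$ |
| $(a-3)a^2e^{-2a}$ | $(9+\sqrt{33})/4$ | $<0.006$ |
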